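\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On sub-determinants and the filling area of cycles in polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How many two-dimensional faces are needed to contract a closed walk of
length $L$ in the graph of a pointed polyhedron
$P=\{x\in\R^n\colon Ax\leq b\}$? This is the analogue of the diameter
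problem one dimension higher. If $A$ is integral and its $n\times n$
sub-determinants are at most $\Delta$ in absolute value, we show that
$O(\Delta^2n^5L)$ faces suffice, and $O(\Delta^2n^4L)$ if $P$ is
non-degenerate.

Without an assumption on the sub-determinants, the analogue of the
polynomial Hirsch conjecture is false. For infinitely many $n$ we construct
a polytope in $\R^n$, with at most $n^2$ inequalities and polynomial
encoding length, in which a cycle of three edges needs $n^{\Omega(\log n)}$
faces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The graph of a polyhedron is connected, and the diameter problem asks for a
quantitative form of this fact. When the two-dimensional faces are added,
the graph becomes simply connected. This paper is about the quantitative
form of the second fact.

Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a non-empty polyhedron, where
$n\geq2$ and $A\in\R^{m\times n}$ has rank $n$. Its vertices and bounded
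edges form the graph $G_P$. We call $P$ \emph{non-degenerate} if exactly $n$
inequalities are tight at each vertex. Suppose that a closed walk $\gamma$
in $G_P$ runs along a part of the boundary of a bounded $2$-face $F$. A
\emph{flip} across $F$ replaces this part by the rest of the boundary of
$F$. The \emph{filling area} $\area(\gamma)$ is the least number of flips
that reduce $\gamma$ to a single vertex, where a step that is immediately
retraced may be inserted or deleted at no cost. Equivalently, it is the
least $N$ such that $\gamma$ is, in the fundamental group of $G_P$, a
product of $N$ conjugates of boundaries of bounded $2$-faces. This is the
notion of area that underlies the Dehn function of a group~\cite{Bri02}. We
ask the following.
\begin{quote}
Is the filling area of every closed walk in $G_P$ at most a polynomial in
$m$, $n$ and the length of the walk?
\end{quote}

The same question for a pair of vertices, to be joined by edges, is the
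polynomial Hirsch conjecture. The diameter can exceed the original Hirsch
bound $m-n$~\cite{San12}, but it is at most $m^{O(\log n)}$~\cite{KK92},
and it is linear in $m$ in every fixed dimension~\cite{Lar70}. Dyer and
Frieze~\cite{DF94} proved a polynomial bound for totally unimodular
matrices. Bonifas, Di~Summa, Eisenbrand, H\"ahnle and
Niemeier~\cite{BDEHN14} obtained $O(\Delta^2n^4\log n\Delta)$ for integer
matrices with all sub-determinants at most $\Delta$, by comparing the
surface of a normal cone with its volume. Dadush and H\"ahnle~\cite{DH16}
lowered this to $O(\Delta^2n^3\log n\Delta)$; see~\cite{BGK25} for a bound
in terms of the $n\times n$ sub-determinants. If the polynomial Hirsch
conjecture holds, then the factors involving $\Delta$ in these results can
be traded for a polynomial in $m$ and $n$.

We have not found the question above in the literature. Filling
inequalities are known for particular complexes, such as the
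cube~\cite{Dot16}, and the closely related higher Cheeger constants have
been studied for pseudomanifolds and Coxeter complexes~\cite{KM18}. Flips
also connect the monotone paths of a polytope~\cite{AER00}. Athanasiadis,
De~Loera and Zhang~\cite{ADZ22} showed that the largest flip distance
between monotone paths on a $3$-polytope is quadratic in the number of
vertices. Black and Xue~\cite{BX26} recently constructed polytopes on which
every short monotone path is superpolynomially many flips away from every
coherent one. There the distance is large because the coherent paths are
exponentially long, so our question is not affected.

Our first result gives a positive answer for bounded sub-determinants. If
$A$ is integral and $\Delta$ bounds the absolute values of its $n\times n$
sub-determinants, then a closed walk of length $L$ has filling area
$O(\Delta^2n^5L)$, whatever the number of rows. Our main result is that the
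answer is negative in general. There are polytopes with $m\leq n^2$ and
$\log\Delta$ polynomial in $n$ that contain a cycle of length three and
filling area $n^{(1-o(1))\log_3n}$. Moreover, there is no exponent $c$ such
that cycles of length three have filling area $O(m^c)$ in every fixed
dimension. The construction gives no new lower bound on the diameter
itself.

\subsection*{The proof method}

For the upper bound we work, as in~\cite{BDEHN14}, with normal cones. The
\emph{normal cone} $C_F$ of a face $F$ is generated by the rows of $A$ that
are tight on $F$, and has dimension $n-\dim F$. The relative interiors of
the normal cones partition the cone $\Sigma$ generated by all rows
$a_1,\dots,a_m$. The relative interior of $C_F$ lies in the interior of
$\Sigma$ if $F$ is bounded, and in its boundary otherwise. We call the
relative interior of $C_e$, for a bounded edge $e$, the \emph{wall} of $e$.
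A closed curve \emph{traces} the walk $v_0,v_1,\dots,v_L=v_0$ if it runs
through the interiors of $C_{v_0},\dots,C_{v_L}$ in this order and passes
from each to the next through a single point of their common wall.

Let $\norm{\cdot}$ be the norm whose unit ball is
$\conv\{\pm a_1,\dots,\pm a_m\}$, and let $\len$ denote length in this
norm. We have $\norm{a_i}\leq1$ and, since the determinant is multilinear,
\begin{equation}
\label{eq:det}
|\det(y_1,\dots,y_n)|\leq\Delta\,\norm{y_1}\cdots\norm{y_n}
\qquad\text{for all }y_1,\dots,y_n\in\R^n .
\end{equation}
We span a curve that traces $\gamma$ by a disc. Each point at which the
disc meets a normal cone of codimension two costs one flip, and after a
random translation there are few such points.

\begin{lemma}
\label{lem:iso}
Let $A$ be integral, with $n\times n$ sub-determinants at most $\Delta$ in
absolute value. Let $\Gamma\subseteq\Sigma$ be a closed polygonal curve such
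that $x+\Gamma$ traces the closed walk $\gamma$ for almost all $x\in\Sigma$
with $\norm{x}<2n$. Then
\[
\area(\gamma)\leq2\Delta n^3\cdot\len(\Gamma).
\]
\end{lemma}

The lemma is proved in Section~\ref{sec:crossings}. To apply it we need a
short curve that stays well inside the normal cones.

\begin{theorem}
\label{thm:upper}
Let $P=\{x\in\R^n\colon Ax\leq b\}$, where $A\in\Z^{m\times n}$ has rank $n$
and its $n\times n$ sub-determinants are at most $\Delta$ in absolute value.
Every closed walk of length $L$ in $G_P$ has filling area at most
$8\Delta^2n^4(n+1)L$. If $P$ is non-degenerate, the filling area is at most
$8\Delta^2n^4L$.
\end{theorem}

\begin{proof}
Put $R=2n\Delta$. For a set $S$ of row indices let $c_S=R\sum_{i\in S}a_i$,
and let $\cone(S)$ be the cone generated by these rows. Consider a step of
the walk from $u$ to $v$ along the edge $e$. Choose a set $I$ of $n-1$
linearly independent rows that are tight on $e$, and extend it to a basis
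$B$ tight at $u$ and to a basis $B'$ tight at $v$. Let $\Gamma$ be the
closed polygonal curve that visits $c_B,c_I,c_{B'}$ for each step in turn.

Let $\norm{x}<2n$. By Cramer's rule, \eqref{eq:det} and the integrality of
$A$, the coordinates of $x$ in any basis of rows are smaller than $R$ in
absolute value. Hence $x+c_B$ is interior to $\cone(B)\subseteq C_u$, and
$x+c_{B'}$ is interior to $\cone(B')\subseteq C_v$. In particular, a segment
of $x+\Gamma$ that links two consecutive steps stays in the interior of one
normal cone.

The hyperplane spanned by $\cone(I)$ separates $C_u$ from $C_v$. For almost
all $x$ it does not contain $x+c_I$, and by symmetry we may assume that this
point is on the side of $C_v$. Its coordinates indexed by $I$ are positive
in both bases, so it is interior to $\cone(B')$. Along the segment from
$x+c_B$ to $x+c_I$, the coordinates indexed by $I$ in the basis $B$ are
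constant. The segment therefore crosses the hyperplane in the relative
interior of $\cone(I)$, which is part of the wall of $e$. By convexity of
$C_u$ and $C_v$, the curve $x+\Gamma$ traces the walk.

Each step contributes at most $2R$ to $\len(\Gamma)$. Each linking segment
contributes at most $2nR$, and nothing if $P$ is non-degenerate. Now apply
Lemma~\ref{lem:iso}.
\end{proof}

For the lower bound we project to the plane. If a cycle projects onto the
boundary of a triangle, then the faces used to contract it must cover the
triangle. We construct a polytope for which every such cover is large. Let
$\pi\colon\R^n\to\R^2$ be the projection to the first two coordinates.

\begin{lemma}
\label{lem:cover}
Let $k\geq1$ and $M\geq9$ be integers and let $n=2\cdot3^k+1$. There is a
polytope $P\subseteq\R^n$, defined by $m\leq3^kM$ inequalities whose
coefficients and right-hand sides are integers of absolute value at most
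$M^{4n}$, with the following properties.
\begin{enumerate}[(i)]
\item The image $\pi(P)$ is a triangle $T$, and the points of $P$ above the
boundary of $T$ form a cycle of three edges, one above each side.
\item There are $M^k$ points in the interior of $T$ such that the projection
of any face of $P$ of dimension at most two contains at most $m$ of them.
\end{enumerate}
\end{lemma}

This lemma is proved in Section~\ref{sec:large}. It yields our main result.

\begin{theorem}
\label{thm:lower}
The polytope of Lemma~\ref{lem:cover} has a cycle of length three whose
filling area is at least $M^{k-1}/3^k$. In particular, for $k\geq2$ and
$M=3^k$ it has at most $n^2$ inequalities, its encoding length is polynomial
in $n$, and the filling area is at least $n^{(1-o(1))\log_3n}$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the cycle in (i), and suppose that it is contracted by flips
across $F_1,\dots,F_N$. As a $1$-chain, $\gamma=\sum_i\pm\partial F_i$. If a
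point $p$ lies in none of the sets $\pi(F_i)$, then each $\pi(\partial F_i)$
has winding number zero around $p$, and so has $\pi(\gamma)=\partial T$.
Thus the sets $\pi(F_i)$ cover the interior of $T$, and (ii) gives
$N\geq M^k/m\geq M^{k-1}/3^k$. For $M=3^k$ we have $m\leq9^k\leq n^2$ and
$N\geq3^{k(k-2)}$, where $k=\log_3n-O(1)$.
\end{proof}

\textit{Remarks.}
Translating a surface at random and then pushing it into a cell complex is
the idea of the Federer--Fleming deformation theorem~\cite{FF60}. The
exponentially distributed translation that we use is taken from Dadush and
H\"ahnle~\cite{DH16}, who, building on~\cite{BD15}, applied it to segments
in a normal fan. The lower bound iterates a zigzag map, a device familiar
from deformed products~\cite{AZ99}. Its recursion gains a polynomial factor
from a constant number of copies, as do the lower bounds for parametric
shortest paths~\cite{Car83,MS01}. Those constructions control the optimal
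solutions of a parametric linear program. Ours has to control all basic
feasible solutions, because a contraction may use any face.

\subsection*{Organization of the paper}

Section~\ref{sec:crossings} counts the crossings of a random disc and proves
Lemma~\ref{lem:iso}. Section~\ref{sec:large}, which can be read
independently, contains the construction for Lemma~\ref{lem:cover}. In
Section~\ref{sec:remarks} we show that a power of $\Delta$ cannot be avoided
in Theorem~\ref{thm:upper}, and we extend the lower bound to non-degenerate
polytopes and to cycles of higher dimension.

\section{Crossings of codimension two}
\label{sec:crossings}

In this section $A$ is integral and we prove Lemma~\ref{lem:iso}. We first
fix a triangulation of the normal cones. Let $\mathcal B$ be the set of
feasible bases after a small generic increase of $b$. The cones $\cone(B)$
with $B\in\mathcal B$ cover $\Sigma$, they have disjoint interiors, and each
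lies in the normal cone of a vertex of $P$. Let $\mathcal J$ be the family
of all $(n-2)$-element subsets of members of $\mathcal B$. If $F$ is a
$2$-face of $P$, then $C_F\cap\cone(B)$ is a face of $\cone(B)$ of dimension
at most $n-2$. Hence $C_F$ is covered by the cones $\cone(J)$ with
$J\in\mathcal J$. We define
\[
N(x;y,z)=\bigl|\{J\in\mathcal J\colon \cone(J)\text{ meets }x+\conv\{0,y,z\}\}\bigr| .
\]

Let $X$ be a random vector whose density $\rho$ is proportional to
$e^{-\norm{x}}$ on $\Sigma$ and vanishes elsewhere. The volume of
$\{x\in\Sigma\colon\norm{x}\leq r\}$ is proportional to $r^n$, so
$\mathbb E\norm{X}=n$. Markov's inequality gives
\begin{equation}
\label{eq:markov}
\Pr[\norm{X}<2n]\geq1/2 .
\end{equation}
Since $a_i\in\Sigma$ and $\norm{a_i}\leq1$, we also have
\begin{equation}
\label{eq:density}
\rho(x+\lambda a_i)\geq e^{-\lambda}\rho(x)
\qquad\text{for all }x\in\R^n\text{ and }\lambda\geq0 .
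\end{equation}
We bound the expected number of crossings of one triangle, and then turn
crossings into flips.

\subsection{The expected number of crossings of a triangle}

\begin{lemma}
\label{lem:triangle}
For all $y,z\in\R^n$ one has
\[
\mathbb E\bigl[N(X;y,z)\bigm|\norm{X}<2n\bigr]\leq2\Delta n^3\norm{z-y}.
\]
\end{lemma}

\begin{proof}
Let $A_S$ be the submatrix of $A$ with rows in $S$. For $J\in\mathcal J$ and
$c\in\R^n$ put
\[
w_J(c)=\int_{\R_{\geq0}^J}\rho(A_J^T\lambda-c)\,d\lambda .
\]
If $J\subseteq B\in\mathcal B$, then $|\det A_B|\geq1$ and two applications
of~\eqref{eq:density} give
\[
\int_{\cone(B)}\rho(x-c)\,dx
=|\det A_B|\int_{\R_{\geq0}^B}\rho(A_B^T\lambda-c)\,d\lambda\geq w_J(c).
\]
The integrals on the left sum to at most one over $B\in\mathcal B$, and each
$B$ contains $\binom n2$ sets $J$. Therefore
\begin{equation}
\label{eq:weights}
\sum_{J\in\mathcal J}w_J(c)\leq\binom n2 .
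\end{equation}

Now let $d=z-y$. The triangle $x+\conv\{0,y,z\}$ meets $\cone(J)$ if and
only if $x$ is in the image of the map
\[
\Phi(\lambda,s,t)=A_J^T\lambda-t(y+sd),
\qquad\lambda\in\R_{\geq0}^J,\quad s,t\in[0,1].
\]
The absolute value of its Jacobian determinant is
\[
|\det(A_J^T,\,td,\,y+sd)|=|\det(A_J^T,\,d,\,t(y+sd))|
=|\det(A_J^T,\,d,\,\Phi)|\leq\Delta\norm{d}\,\norm{\Phi},
\]
where the last step is~\eqref{eq:det}. By a change of variables, the
probability that $X$ is in the image of $\Phi$ and $\norm{X}<2n$ is at most
\[
2n\Delta\norm{d}\int_0^1\!\!\int_0^1w_J\bigl(t(y+sd)\bigr)\,ds\,dt .
\]
By~\eqref{eq:weights} these bounds sum to at most $\Delta n^3\norm{d}$ over
$J\in\mathcal J$. The claim follows from~\eqref{eq:markov}.
\end{proof}

\subsection{From crossings to flips}

\begin{lemma}
\label{lem:flips}
Let $\Gamma\subseteq\Sigma$ be a closed polygonal curve with corners
$y_1,\dots,y_r,y_{r+1}=y_1$. For almost all $x\in\Sigma$ the following
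holds: if $x+\Gamma$ traces $\gamma$, then
$\area(\gamma)\leq\sum_{i=1}^rN(x;y_i,y_{i+1})$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of $\Sigma$ with the normal cones of all faces
of dimension at least two removed. It consists of the walls and of the
interiors of the normal cones of the vertices. The walls are disjoint and
closed in $\Omega$. Hence there are continuous functions
$h_e\colon\Omega\to[0,1/2]$ with disjoint supports such that $h_e=1/2$ on
the wall of $e$. For $c\in C_v\cap\Omega$ let
\[
\psi(c)=v+\sum_{e=vu}h_e(c)\,(u-v).
\]
On the wall of $e$, the formulas for both endpoints give the midpoint of
$e$. So $\psi\colon\Omega\to G_P$ is continuous. It maps $C_v\cap\Omega$
into the tree formed by the half-edges at $v$. Consequently a closed curve
that traces a walk is mapped to a loop homotopic to that walk.

Divide a disc $D$ into $r$ triangles around its center. Let
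$\varphi\colon D\to\R^n$ map the $i$-th triangle affinely onto
$x+\conv\{0,y_i,y_{i+1}\}$, with the center going to $x$. After excluding
finitely many hyperplanes for $x$, we may assume the following. The point
$x$, and hence $\varphi(D)$, lies in the interior of $\Sigma$. The set
$\varphi(D)$ avoids the normal cones of all faces of dimension at least
three. For $J\in\mathcal J$, the images of the sides of the triangles avoid
$\cone(J)$, and the image of the $i$-th triangle avoids $\cone(J)$ unless
$\det(A_J^T,y_i,y_{i+1})\neq0$.

Then $S=D\setminus\varphi^{-1}(\Omega)$ has at most
$\sum_iN(x;y_i,y_{i+1})$ points. At each of them $\varphi$ is transversal to
the relative interior of $C_F$ for a bounded $2$-face $F$. Near such a
point, the normal fan of $P$ is the product of $\R^{n-2}$ with the normal
fan of the polygon $F$. The image of a small circle around the point
therefore traces the boundary of $F$. In $D\setminus S$, the boundary of $D$
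is homotopic to a product of $|S|$ conjugates of these circles. Applying
$\psi\circ\varphi$ gives $\area(\gamma)\leq|S|$.
\end{proof}

To obtain Lemma~\ref{lem:iso}, take the expectation of the bound in
Lemma~\ref{lem:flips} for $x=X$, conditioned on $\norm{X}<2n$, and apply
Lemma~\ref{lem:triangle} to each summand. The proof of
Theorem~\ref{thm:upper} is now complete.

\section{The case of large sub-determinants}
\label{sec:large}

We turn to Lemma~\ref{lem:cover}, and fix $k\geq1$ and $M\geq9$. Points are
written as $(p,y)$, where $p=(p_1,p_2)$ is the image under $\pi$. The
$2$-faces above a generic point $p$ correspond to the vertices of the fiber
over $p$. We will arrange that, for suitable points $p$, the tight
inequalities at \emph{every} vertex of the fiber reveal $k$ digits of $p_1$.

\subsection{A recursive construction}

For $j=0,\dots,M$ and $i=0,1$ let
\[
\ell_j(x)=2jx-j^2+3=x^2+3-(x-j)^2,
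\qquad
f_i(x)=\max\{\ell_j(x)\colon j\equiv i \bmod 2\}.
\]
The functions $f_i$ are $2M$-Lipschitz on $\R$, and $2\leq f_i\leq M^2+3$ on
$[0,M]$. If $d\in\{0,\dots,M-1\}$ and $d<x<d+1$, then the maximum in
$f_i(x)$ is attained only by the index $j\in\{d,d+1\}$ of parity $i$. It
follows that
\[
Z(x)=\frac M2\bigl(1+f_1(x)-f_0(x)\bigr)
\]
is a zigzag map of $[0,M]$ to itself. On $[d,d+1]$ it equals $M(x-d)$ if $d$
is even and $M(d+1-x)$ if $d$ is odd.

For $t=0,\dots,k$ put $K_t=M^{5\cdot3^{k-t}}$, so that $K_t=K_{t+1}^3$ and
$K_k=M^5$. We define polyhedra $P_t$, each with an affine function
$\theta_t(p,y)$ and a linear function $E_t(y)$. Let
\[
\mu(p)=\max\{p_2,\;p_1-p_2-2M,\;-p_1-p_2-2M\}
\]
and
\[
P_0=\{(p,z)\in\R^2\times\R\colon z\geq\mu(p)\},\qquad\theta_0=p_1,\qquad E_0=z .
\]
The polyhedron $P_{t+1}$ consists of the points $(p,y,y^0,y^1,w_0,w_1)$ such
that $(p,y)$, $(p,y^0)$ and $(p,y^1)$ belong to $P_t$ and, for $i=0,1$, the
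real variable $w_i$ satisfies
\begin{align}
w_i&\geq\ell_j\bigl(\theta_t(p,y^i)\bigr)\qquad(0\leq j\leq M,\ j\equiv i\bmod2),
\label{eq:digit}\\
w_i&\geq K_tE_t(y^i).
\label{eq:guard}
\end{align}
We call~\eqref{eq:digit} the \emph{digit inequalities} and~\eqref{eq:guard}
the \emph{guards}. Finally, we set
\[
\theta_{t+1}=\frac M2(1+w_1-w_0),\qquad E_{t+1}=K_tE_t(y)+w_0+w_1 .
\]
The \emph{fiber} of $P_t$ over $p$ is $Q_t(p)=\{y\colon(p,y)\in P_t\}$.

The intention is that $w_i=f_i(\theta_t)$ at the vertices of a fiber. Then
$\theta_{t+1}=Z(\theta_t)$, and the tight digit inequalities reveal
$\lfloor\theta_t\rfloor$. A vertex could escape this by making two
inequalities for $w_i$ tight and moving $y^i$ away from the vertices of
$Q_t(p)$. But a noticeable error in $\theta_t$ increases $E_t$, and then the
guard leaves all digit inequalities for $w_i$ slack. For this to work, the
intended value of $E_t$ must be almost the same for all relevant $p_1$. We
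use the second parameter $p_2$ to achieve that.

\subsection{The vertices of a fiber}

Let $\Xi$ be the set of the $M^k$ odd multiples of $\frac12M^{1-k}$ in
$[0,M]$. For $\xi\in\Xi$ put $\xi_0=\xi$ and $\xi_{t+1}=Z(\xi_t)$. By
induction, $\xi_t$ is an odd multiple of $\frac12M^{t+1-k}$ for $t<k$, and
thus
\begin{equation}
\label{eq:gap}
\operatorname{dist}(\xi_t,\Z)\geq\tfrac12M^{t+1-k}\qquad(0\leq t<k).
\end{equation}
We call $d_t=\lfloor\xi_t\rfloor$, for $0\leq t<k$, the \emph{digits} of
$\xi$. They determine $\xi$, because $\xi_{k-1}=d_{k-1}+\frac12$ and $Z$ is
injective on each interval $[d,d+1]$.

The intended values of the functions $E_t$ are defined backwards by
\begin{equation}
\label{eq:q}
q_k=0,\qquad K_tq_t=q_{t+1}-f_0(\xi_t)-f_1(\xi_t).
\end{equation}
By downward induction, $-1\leq q_t\leq0$ and $K_t|q_t|\leq2M^2+7$. Put
$\eta_t=K_t^{-2}$ and consider the open square
\[
U_\xi=\{p\colon|p_1-\xi|<\eta_0/2,\ |p_2-q_0|<\eta_0/2\}.
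\]
These squares are disjoint for different $\xi$. On $U_\xi$ we have
$|p_1|\leq M+1$ and $-2\leq p_2<1$, and hence $\mu(p)=p_2<1$. We measure the
excess of $E_t$ over its intended value by
\[
s_t(y)=E_t(y)-q_t+\eta_t .
\]

\begin{lemma}
\label{lem:fiber}
Let $\xi\in\Xi$, $p\in U_\xi$ and $0\leq t\leq k$.
\begin{enumerate}[(a)]
\item Every $y\in Q_t(p)$ satisfies
$|\theta_t(p,y)-\xi_t|\leq\frac M2s_t(y)$. In particular, $s_t(y)\geq0$.
\item Every vertex $y$ of $Q_t(p)$ satisfies $s_t(y)\leq2\eta_t$.
\item Let $t\geq1$. Among the digit inequalities added in the step from
$P_{t-1}$ to $P_t$, exactly those with $j=d_{t-1}$ and $j=d_{t-1}+1$ are
tight at any given vertex of $Q_t(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Q_0(p)=[p_2,\infty)$. On this ray $s_0\geq\eta_0/2\geq|p_1-\xi|$,
and at its vertex $s_0\leq3\eta_0/2$. This settles $t=0$.

Suppose that (a) and (b) hold for some $t<k$. Write $K=K_t$ and
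$\theta(y)=\theta_t(p,y)$, and let $\delta=4M^4/K<1$. The next fiber is the
product $Q_{t+1}(p)=Q_t(p)\times W_0\times W_1$, where
\[
W_i=\{(y,w)\colon y\in Q_t(p),\ w\geq f_i(\theta(y)),\ w\geq KE_t(y)\}.
\]

Consider first an arbitrary point $(y,w)\in W_i$, and let $s=s_t(y)$. By (a)
and the Lipschitz property,
\begin{equation}
\label{eq:lip}
|f_i(\theta(y))-f_i(\xi_t)|\leq M^2s .
\end{equation}
Moreover $KE_t(y)=K(s+q_t-\eta_t)\geq Ks-2M^2-8$. If $s>4M^2/K$, then
\[
w-f_i(\xi_t)-M^2s\geq(K-M^2)s-3M^2-11>M^2-\delta-11>0 .
\]
In this case $w>f_i(\xi_t)$, and by~\eqref{eq:lip} also $w>f_i(\theta(y))$.
If $s\leq4M^2/K$, then the right-hand side of~\eqref{eq:lip} is at most
$\delta$. In both cases
\begin{equation}
\label{eq:below}
w\geq f_i(\xi_t)-\delta>1 .
\end{equation}

Now let $(y,w)$ be a vertex of $W_i$, and suppose that $w>f_i(\theta(y))$.
Then the guard is the only inequality involving $w$ that can be tight. Since
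the tight inequalities have full rank, the guard is tight and $y$ is a
vertex of $Q_t(p)$. From (b) and $q_t\leq0$ we get
$w=K(s+q_t-\eta_t)\leq K\eta_t\leq1$, which contradicts~\eqref{eq:below}.
Hence $w=f_i(\theta(y))$. By the previous paragraph this forces
$s\leq4M^2/K$, and so
\begin{equation}
\label{eq:above}
w\leq f_i(\xi_t)+\delta\qquad\text{at every vertex of }W_i .
\end{equation}
By (a) we also have $|\theta(y)-\xi_t|\leq2M^3/K<\frac12M^{t+1-k}$. In view
of~\eqref{eq:gap}, this means $d_t<\theta(y)<d_t+1$. So the only tight digit
inequality for $w$ is the one whose index $j\in\{d_t,d_t+1\}$ has parity
$i$. The vertices of a product are the tuples of vertices of the factors,
and (c) follows for $t+1$.

It remains to prove (a) and (b) for $t+1$. Since $K_{t+1}\geq M^5\geq1+8M^4$,
\begin{equation}
\label{eq:eta}
K\eta_t+2\delta=\frac{1+8M^4}{K}\leq\frac{K_{t+1}}K=\eta_{t+1}.
\end{equation}
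Take a point $(y,y^0,y^1,w_0,w_1)$ of $Q_{t+1}(p)$, and let
$\sigma_i=w_i-f_i(\xi_t)+\delta$. By~\eqref{eq:below} we have
$\sigma_i\geq0$. The definition of $E_{t+1}$ and~\eqref{eq:q} give
\begin{equation}
\label{eq:excess}
s_{t+1}=Ks_t(y)+\sigma_0+\sigma_1+(\eta_{t+1}-K\eta_t-2\delta).
\end{equation}
All four terms are non-negative. Thus
\[
|\theta_{t+1}-\xi_{t+1}|=\frac M2|\sigma_1-\sigma_0|\leq\frac M2s_{t+1},
\]
which is (a). At a vertex we have $s_t(y)\leq2\eta_t$, and
$\sigma_i\leq2\delta$ by~\eqref{eq:above}. Then~\eqref{eq:excess}
and~\eqref{eq:eta} yield
$s_{t+1}\leq\eta_{t+1}+K\eta_t+2\delta\leq2\eta_{t+1}$, which is (b).
\end{proof}

\begin{lemma}
\label{lem:determine}
Let $p\in U_\xi$ and $p'\in U_{\xi'}$. If the same inequalities of $P_k$ are
tight at a vertex of $Q_k(p)$ and at a vertex of $Q_k(p')$, then $\xi=\xi'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fiber}(c), the tight inequalities at a vertex of $Q_k(p)$
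determine $d_{k-1}$. The first component of this vertex is a vertex of
$Q_{k-1}(p)$, whose tight inequalities determine $d_{k-2}$, and so on. Hence
$\xi$ and $\xi'$ have the same digits.
\end{proof}

\subsection{A polytope above a triangle}
\label{sec:polytope}

One further inequality makes $P_k$ bounded and creates the short cycle. The
set $T=\{p\colon\mu(p)\leq1\}$ is the triangle with corners $(\pm(2M+2),1)$
and $(0,-2M-1)$. It contains the squares $U_\xi$ in its interior. Define
\[
H_0=1,\quad H_{t+1}=3K_tH_t,\qquad
y_0^*=1,\quad y_{t+1}^*=(y_t^*,y_t^*,y_t^*,K_tH_t,K_tH_t).
\]
Then $E_t(y_t^*)=H_t$. We set
\[
P=\{(p,y)\in P_k\colon E_k(y)\leq H_k\}.
\]

\begin{lemma}
\label{lem:boundary}
The fibers $Q_k(p)$ are pointed, and $P$ is a polytope with $\pi(P)=T$. For
$p\in\partial T$, the only point of $P$ above $p$ is $(p,y_k^*)$, and no
digit inequality is tight at this point.
\end{lemma}

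\begin{proof}
The guards give $E_{t+1}\geq K_t\bigl(E_t(y)+E_t(y^0)+E_t(y^1)\bigr)$. By
induction,
\begin{equation}
\label{eq:mu}
E_t(y)\geq H_t\,\mu(p)\qquad\text{for all }(p,y)\in P_t ,
\end{equation}
and if $\mu(p)=1$, then equality forces $y=y_t^*$. So $\pi(P)\subseteq T$,
and no point other than $(p,y_k^*)$ can lie above $p\in\partial T$.

Conversely, let $p\in T$. The point $(p,y_k^*)$ satisfies the guards and the
inequalities of all copies of $P_0$. We have $|\theta_0|\leq2M+2$ and
$\theta_t(p,y_t^*)=M/2$ for $t\geq1$. Hence the right-hand side of each
digit inequality is at most $(2M+2)^2+3$, which is smaller than its
left-hand side $K_tH_t$. Thus $(p,y_k^*)\in P$.

Since $\mu\geq-M$, inequality~\eqref{eq:mu} and the guards bound every
coordinate of $y$, and every $E_t$, from below. In particular the fibers are
pointed. An upper bound on $E_{t+1}$ now implies upper bounds on $E_t(y)$,
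$w_0$ and $w_1$, and by the guards also on $E_t(y^0)$ and $E_t(y^1)$. By
induction, $P$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $n_t$ be the number of coordinates of $y$ in $P_t$ and let $m_t$ be the
number of inequalities. We have $n_0=1$, $m_0=3$ and
\[
n_{t+1}=3n_t+2,\qquad m_{t+1}=3m_t+M+3 .
\]
Hence $n=n_k+2=2\cdot3^k+1$ and $m=m_k+1\leq3^k(M+9)/2\leq3^kM$. All
coefficients and right-hand sides are integers, because $\theta_t$ occurs
only in the form $2j\theta_t$. Their absolute values are at most
$H_k=3^kM^{15(3^k-1)/2}\leq M^{4n}$.

The preimage in $P$ of a side of $T$ is a face of $P$. By
Lemma~\ref{lem:boundary} it is a segment, and (i) follows.

For (ii), choose for each $\xi\in\Xi$ a point $p_\xi\in U_\xi$ that is not
in the projection of any face of $P_k$ of dimension at most one. Let $F$ be
a face of $P$ of dimension at most two. As $P$ has only one more inequality
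than $P_k$, the face $F$ is contained in a face $G$ of $P_k$ of dimension at
most three.

Suppose that $p_\xi\in\pi(G)$. Then $\{y\colon(p_\xi,y)\in G\}$ is a
non-empty face of the pointed polyhedron $Q_k(p_\xi)$, so it contains a
vertex $y$. Let $G_\xi\subseteq G$ be the smallest face of $P_k$ that
contains $(p_\xi,y)$. The inequalities tight on all of $G_\xi$ are those
tight at $(p_\xi,y)$, and their rank is at least $n-2$. Thus
$\dim G_\xi\leq2$, with equality by the choice of $p_\xi$. By
Lemma~\ref{lem:determine}, different $\xi$ give different faces $G_\xi$. But
$G$ has at most $m$ faces of dimension two. So $\pi(F)\subseteq\pi(G)$
contains at most $m$ of the points $p_\xi$.
\end{proof}

\section{Remarks}
\label{sec:remarks}

\subsection{How must the sub-determinants enter a bound?}

Theorem~\ref{thm:lower} excludes every bound on the filling area that is
polynomial in $m$, $n$, $\log\Delta$ and the length of the walk. Keeping $k$
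fixed shows that a power of $\Delta$ is needed, even if one allows a
polynomial factor in $m$ and an arbitrary dependence on $n$.

\begin{corollary}
For every positive integer $c$ there are a dimension $n$ and an $\epsilon>0$
such that $\area(\gamma)/(m^c\Delta^\epsilon)$ is unbounded, as $\gamma$
ranges over the cycles of length three in polytopes
$\{x\in\R^n\colon Ax\leq b\}$ with $A\in\Z^{m\times n}$ and $m$ arbitrary.
Here $\Delta$ may be taken as the largest absolute value of a
sub-determinant of any size.
\end{corollary}

\begin{proof}
Take $k=c+3$ and $\epsilon=1/(5n^2)$ in Theorem~\ref{thm:lower}. Then
$\Delta\leq n!\,M^{4n^2}\leq M^{5n^2}$, so that
$m^c\Delta^\epsilon\leq3^{kc}M^{c+1}$. The filling area is at least
$M^{c+2}/3^k$. Let $M$ tend to infinity.
\end{proof}

We do not know whether the exponents in Theorem~\ref{thm:upper} are optimal.
We also do not know whether, for general polytopes, the ratio of filling
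area to length has a quasi-polynomial upper bound like that of~\cite{KK92}.

\subsection{Non-degenerate polytopes}

The lower bound does not depend on degeneracy, provided that we allow a
cycle of length linear in $n$.

\begin{theorem}
The right-hand side of the polytope of Lemma~\ref{lem:cover} can be
perturbed so that the resulting polytope is non-degenerate and has a cycle
of length at most $3^{k+1}<3n/2$ and filling area at least $M^{k-1}/3^k$.
\end{theorem}

\begin{proof}
Let $P'=\{x\colon Ax\leq b+\epsilon\beta\}$, where $\beta>0$ is generic and
$\epsilon>0$ is small, and let $T'=\pi(P')\supseteq T$. Then $P'$ is
non-degenerate and its feasible bases do not depend on $\epsilon$. As
$\epsilon\to0$, a $2$-face of $P'$ converges to a subset of $P$ on which
$n-2$ linearly independent inequalities are tight. For small $\epsilon$, its
projection therefore contains at most $m$ of the points $p_\xi$. By the
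proof of Theorem~\ref{thm:lower}, it suffices to show that each point of
$\partial T'$ has a single preimage in $P'$ and that $T'$ has at most
$3^{k+1}$ corners.

As $\epsilon\to0$, the points of $P'$ above $\partial T'$ approach
$\partial T\times\{y_k^*\}$. So for small $\epsilon$ no digit inequality is
tight at any of them. Let $P''$ be $P'$ without the digit inequalities. A
point of $P'$ above $\partial T'$ maximizes a non-zero linear function of
$p$ over $P'$, and hence also over $P''$. It follows that $\pi(P'')=T'$.

Fix $p$, and minimize $E_k$ subject to the perturbed guards and the
perturbed inequalities of the $3^k$ copies of $P_0$. The unique minimizer
$y(p)$ has every variable $z$ at its lower bound and every guard tight. Thus
$T'$ is a sublevel set of the continuous function $p\mapsto E_k(y(p))$, and
the only point above $p\in\partial T'$ is $(p,y(p))$. The lower bound on each
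$z$ is a perturbation of $\mu$. It is locally affine away from three rays
that start near the interior point $(0,-M)$ of $T$. Every corner of $T'$
lies on one of these $3^{k+1}$ rays, and every ray meets $\partial T'$ once.
\end{proof}

\subsection{Cycles of higher dimension}

For any $r\geq0$ one can ask how many $(r+1)$-faces are needed in a chain
whose boundary is a given cycle of $r$-faces. The case $r=0$ is the diameter
problem. Our construction applies to every $r\geq1$. Let $p$ range over
$\R^{r+1}$, and take for $\mu(p)$ the maximum of the $r+2$ functions
\[
p_2,\qquad p_1-p_2-2M,\qquad -p_1-p_2-2M+\sum_{i=3}^{r+1}p_i,\qquad
1-8rp_i\quad(3\leq i\leq r+1).
\]
Replace $U_\xi$ by $U_\xi\times(\frac1{2r},\frac1r)^{r-1}$. Then $\mu$ is
bounded below, it equals $p_2$ on these boxes, and $T=\{p\colon\mu(p)\leq1\}$
is an $(r+1)$-simplex on which $|p_1|\leq2M+2$. These are the only
properties of $\mu$ used in Lemmas~\ref{lem:fiber}--\ref{lem:boundary}. We
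obtain a polytope in dimension $2\cdot3^k+r$, with $m\leq3^k(M+r)$
inequalities, in which $\partial T\times\{y_k^*\}$ is a cycle of $r+2$ faces
of dimension $r$.

Choose the points $p_\xi$ outside the projections of the faces of $P_k$ of
dimension at most $r$. The count in Section~\ref{sec:polytope}, with $r+1$
and $r+2$ in place of two and three, shows that the projection of an
$(r+1)$-face contains at most $m$ of them. The projection of a chain bounded
by the cycle covers $T$. Hence every such chain contains at least $M^k/m$
faces, and the analogue of the polynomial Hirsch conjecture fails for every
fixed $r\geq1$.

\end{document}
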